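\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{Spectral density of random Markovian generators:\\ A short proof by Gaussian concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random generators of quantum and classical Markovian evolution are commonly modeled by the sum of a real Ginibre matrix and an independent Hermitian matrix. We give a short proof of the formulas for the limiting spectral boundary and density of this model, assuming only that the eigenvalue distribution of the Hermitian part has a nonrandom limit. The proof rests on one inequality: the logarithm of the mean squared determinant is a Lipschitz function of the deterministic part, with a constant that depends only on the variance of the noise. Neither free probability nor a limit law for singular values is needed. A separate argument shows that the same formulas hold, in probability, for the generators themselves. It covers Lindblad operators built from a square Wishart matrix, in either the Kossakowski or the Choi form, and Kolmogorov operators whose i.i.d.\ rates have a bounded density and a finite third moment.
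\end{abstract}

\maketitle

\section{Introduction}

The relaxation of an open system without memory is governed by the spectrum of its generator. This is a Lindblad operator for a quantum system \cite{GKS,Lindblad} and a Kolmogorov operator for a classical one. When the generator is drawn at random, its rescaled eigenvalues fill a lemon-shaped region in the first case \cite{Denisov} and a spindle-shaped region in the second \cite{Timm,BCC}.

Tarnowski, Yusipov, Laptyeva, Denisov, Chru\'sci\'nski, and \.Zyczkowski \cite{source} evaluated the density inside both regions. They replaced the generator by a real Ginibre matrix plus a Hermitian matrix $B$, and solved this model for arbitrary $B$ with quaternionic free probability. Both steps are formal. In particular, the second one exchanges the limit of large dimension with the removal of a regularization. The same model underlies recent work on Lindblad operators with a Hamiltonian part \cite{beyond}.

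Deformed Ginibre matrices have a long history, going back at least to Khoruzhenko \cite{Khor}. The standard rigorous treatment has three parts. One finds the limit law of the singular values of the shifted matrix. One then controls the small singular values, which identifies the limiting spectrum with a Brown measure \cite{Sniady,TV,BCC}. Finally one computes this measure \cite{BL}, by subordination \cite{BCC,Zhong} or by a Hamilton--Jacobi equation. The latter method led Ho and Zhong \cite{HZ} to the density for bounded Hermitian $B$. For complex Ginibre matrices there are also supersymmetric \cite{Sarapin} and Kac--Rice \cite{Fyodorov} calculations.

The work closest to ours is that of Han and Song \cite{HS}, who treat general variance profiles and compare the determinant directly with its second moment. Their comparison combines a combinatorial bound on the fourth moment, a concentration estimate for the log-determinant, and the Paley--Zygmund inequality. Estimates for permanents then lead to the Brown measure, whose density has to be computed separately.

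Our first goal is a shorter proof for the model of Ref.~\cite{source}. We also compare the determinant with its second moment, but no higher moment enters. The second moment is a one-dimensional integral, and one integration by parts shows that its logarithm is Lipschitz. Gaussian concentration and a crude bound from Cramer's rule then give the comparison, with an error $O(\ln n)$ for every deformation of order $n$. The same integral expresses the limiting potential as a supremum over one real variable, and the boundary and the density follow by a change of this variable. Our second goal is to justify the passage from the generators to the model. For Lindblad operators we know of no earlier proof of this step.

Section~\ref{sec:scene} fixes the notation and the tools. The results for the model and for quantum generators are stated in Section~\ref{sec:L}, and those for classical generators in Section~\ref{sec:K}. Section~\ref{sec:concl} concludes. Appendix~\ref{app:A} contains the whole proof of the main result, Theorem~\ref{thm:main}. Appendix~\ref{app:B} extends it to the generators, and Appendix~\ref{app:C} verifies the explicit formulas.

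\section{Setting the scene}\label{sec:scene}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The letter $\Gamma$ denotes an $n\times n$ matrix, $n\ge2$, of independent real standard Gaussian variables. Constants $c$ do not depend on the dimension and may change from line to line.

The eigenvalue distribution $\nu_X=n^{-1}\sum_j\delta_{\lambda_j}$ of an $n\times n$ matrix $X$ obeys the Poisson law
\begin{equation}\label{poisson}
\int f\,d\nu_X=\frac1{4\pi n}\int \Delta f(z)\,\ln|\det(z-X)|^2\,d^2z
\end{equation}
for every test function $f$, by which we mean a smooth real function of compact support.

The only nonelementary tool in the proof of Theorem~\ref{thm:main} is Gaussian concentration \cite[Theorem~5.5]{BLM}. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{conc}
\E\, e^{F-\E F}\le e^{L^2/2},\qquad \operatorname{Var}F\le L^2 .
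\end{equation}
We also note that a real random variable $g$ with density at most $\kappa$ satisfies
\begin{equation}\label{frac}
\E|g-\zeta|^{-1/2}\le\sqrt{8\kappa}\qquad\text{for all }\zeta\in\mathbb C .
\end{equation}
Indeed, the worst case is a real $\zeta$ and the uniform law on the interval of length $1/\kappa$ centered at $\zeta$. For a standard Gaussian $g$ the bound is less than $2$.

For the generators we use, in addition, Cauchy interlacing and three standard facts \cite{AGZ,Goodman}. The first is the semicircle law for the Gaussian ensembles GOE and GUE. The second is that the $p$th moment of the norm of a Ginibre or GUE matrix of order $N$, with entries of unit variance, is $O(N^{p/2})$. The third is that, for a square complex Ginibre matrix $Y$ with $\E|Y_{ab}|^2=1$, the Wishart matrix $W=YY^\dagger$ has density proportional to $e^{-\Tr W}$ on the cone of positive definite matrices.

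\section{Spectra of random Lindblad operators}\label{sec:L}

\subsection{Two ensembles of Lindbladians}\label{sec:ens}

Let $N$ be the dimension of the Hilbert space and put $n=N^2-1$. Choose an orthonormal basis $\tau_0=\id/\sqrt N,\tau_1,\dots,\tau_n$ of the Hermitian $N\times N$ matrices. A Hermitian matrix $K$ of order $N^2$ defines
\begin{equation}\label{LK}
\Phi(\varrho)=\sum_{\alpha,\beta=0}^nK_{\alpha\beta}\,\tau_\alpha\varrho\,\tau_\beta,
\qquad
\cL(\varrho)=\Phi(\varrho)-\tfrac12\{\Phi^\ddag(\id),\varrho\},
\end{equation}
where the dual map $\Phi^\ddag$ is obtained by transposing $K$. The values of $\cL$ are traceless. Its spectrum therefore consists of zero and the spectrum of its restriction to traceless Hermitian matrices. This restriction is a real $n\times n$ matrix $\Lambda(K)$, linear in $K$.

We record three properties of this construction. First, the real matrix $\widetilde\Phi_{\alpha\beta}=\Tr\tau_\alpha\Phi(\tau_\beta)$ satisfies $\|\widetilde\Phi\|_2=\|K\|_2$, because the matrices $\tau_\alpha\otimes\overline{\tau}_\beta$ are orthonormal. By a dimension count, $K\mapsto\widetilde\Phi$ is an isometry onto all real matrices of order $N^2$. It commutes with transposition. Second, the zeroth row and column of $K$ contribute to $\cL$ only the commutator
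\begin{equation}\label{comm}
i[H_0,\varrho],\qquad H_0=N^{-1/2}\sum_{\alpha\ge1}(\im K_{\alpha0})\,\tau_\alpha .
\end{equation}
Third, $\sum_\alpha\tau_\alpha\varrho\,\tau_\alpha=(\Tr\varrho)\id$ gives $\Lambda(\id)=-N$.

The two ensembles sampled in Ref.~\cite{source} correspond to
\begin{equation}\label{wish}
K=NW/\Tr W,
\end{equation}
where $W=YY^\dagger$ is a square complex Wishart matrix of order $d$. For $d=N^2$, the matrix $K$ is the Choi matrix of $\Phi$ written in the basis $\tau_\alpha$. For $d=N^2-1$, it is the Kossakowski matrix, and we pad it with a vanishing zeroth row and column. By Eq.~\eqref{comm}, $\Lambda(\id)=-N$ in this case too.

\subsection{The deformed Ginibre model}\label{sec:model}

To see where the model comes from, let $K$ be a GUE matrix of order $N^2$, with density proportional to $e^{-\Tr K^2/2}$. By the isometry, the entries of $\widetilde\Phi$ are independent standard Gaussians. Its block $\alpha,\beta\ge1$ is a matrix $\Gamma$, while $\Phi^\ddag(\id)=\sqrt N\sum_\beta\widetilde\Phi_{0\beta}\tau_\beta$ depends only on its zeroth row. Hence $\Lambda(K)/\sqrt n$ is exactly of the form
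\begin{equation}\label{model}
X_n=B_n+\Gamma/\sqrt n,\qquad B_n=B_n^\dagger\ \text{ independent of }\Gamma .
\end{equation}
Here $-B_n$ is the compression of $\{C,\cdot\}$ to traceless matrices, and $C=\Phi^\ddag(\id)/(2\sqrt n)$ is a GUE matrix whose spectrum tends to the semicircle law on $[-1,1]$. The eigenvalues of $\{C,\cdot\}$ are the pairwise sums of those of $C$. By interlacing, the eigenvalue distribution of $B_n$ tends to the classical convolution $\mu_{\cL}$ of two such semicircle laws.

\subsection{Limiting spectral density}

For a probability measure $\mu$ on the real line define
\begin{equation}\label{defs}
G(z)=\int\frac{d\mu(b)}{z-b},\qquad
I(x,r)=\int\frac{d\mu(b)}{(x-b)^2+r^2},\qquad
v(x)=\inf\{r>0:I(x,r)\le1\}.
\end{equation}
The function $v$, introduced by Biane \cite{Biane}, takes values in $[0,1]$. For nonreal $z=x+iy$ we have $\im[z+G(z)]=y[1-I(x,y)]$. Thus the points $x\pm iv(x)$ with $v(x)>0$ are precisely the nonreal solutions of the boundary equation
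\begin{equation}\label{boundary}
\im[z+G(z)]=0 .
\end{equation}

\begin{theorem}\label{thm:main}
In the model \eqref{model}, let $B_n$ be any Hermitian matrices whose eigenvalue distributions converge weakly, almost surely, to a nonrandom probability measure $\mu$. Then $\nu_{X_n}$ converges weakly, almost surely, to the probability measure with density
\begin{equation}\label{density}
\rho(x+iy)=
\begin{cases}
\dfrac{|1+G'(q)|^2}{2\pi\,\re[1+G'(q)]},\quad q=x+iv(x), & |y|<v(x),\\[2ex]
0, & |y|\ge v(x).
\end{cases}
\end{equation}
The statement remains true with ``in probability'' in place of ``almost surely'' in both the hypothesis and the conclusion.
\end{theorem}

In particular, the density is constant on vertical segments inside the boundary \eqref{boundary}. No bound on the norm or the moments of $B_n$ is assumed. Appendix~\ref{app:C} shows that Eq.~\eqref{density} coincides with the longer expression of Ref.~\cite{source}.

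The idea of the proof is to reveal the Gaussian noise in stages, each carrying half of the remaining variance. At each stage we record the logarithm of the conditional mean of $|\det(z-X_n)|^2$. When variance $s$ remains, this logarithm has Lipschitz constant $2/\sqrt s$. Each stage therefore changes it by $O(1)$, and after $O(\ln n)$ stages the remaining noise is negligible.

The quantum model of Ref.~\cite{source} has $n=N^2$ and $B_n=-(C\otimes\id+\id\otimes C)$, with a GOE matrix $C$ normalized as above. Theorem~\ref{thm:main} applies to it with $\mu=\mu_{\cL}$, for which
\begin{equation}\label{GL}
G(z)=2z-\frac{2z}{3\pi}\Big[(4+z^2)\,\mathsf E\big(4/z^2\big)+(4-z^2)\,\mathsf K\big(4/z^2\big)\Big].
\end{equation}
Here $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals, as functions of the parameter. The Lindblad operators themselves have the same limit.

\begin{theorem}\label{thm:L}
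Let $\cL$ be given by Eqs.~\eqref{LK} and \eqref{wish}, with $d=N^2$ or $d=N^2-1$. As $N\to\infty$, the eigenvalue distribution of $N(\cL+1)$ converges weakly, in probability, to the law \eqref{density} with $\mu=\mu_{\cL}$.
\end{theorem}

\section{Spectra of random Kolmogorov operators}\label{sec:K}

A classical generator with rates $M_{ij}\ge0$ has the entries $\cK_{ij}=M_{ij}-\delta_{ij}\sum_kM_{kj}$, where $1\le i,j\le N$. In its model, $B_n$ is diagonal with independent standard Gaussian entries. Theorem~\ref{thm:main} applies with the standard normal law $\mu_{\cK}$, for which
\begin{equation}\label{GK}
G(z)=\sqrt{\pi/2}\;e^{-z^2/2}\Big[\operatorname{Erfi}\big(z/\sqrt2\big)-i\operatorname{sgn}(\im z)\Big].
\end{equation}

\begin{theorem}\label{thm:K}
Let the rates be i.i.d., with a fixed law that has a bounded density, a finite third moment, mean $m$, and variance $\sigma^2$. As $N\to\infty$, the eigenvalue distribution of $(\cK+Nm)/(\sigma\sqrt N)$ converges weakly, in probability, to the law \eqref{density} with $\mu=\mu_{\cK}$.
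\end{theorem}

This includes the exponential rates used in Ref.~\cite{source}. Bordenave, Caputo, and Chafa\"{\i} \cite{BCC} proved the convergence assuming only a finite positive variance. We include Theorem~\ref{thm:K} because it follows in a few lines from the argument for Theorem~\ref{thm:L}.

\section{Conclusions}\label{sec:concl}

The spectral boundary and density of the model \eqref{model} follow from one exact formula for the mean squared determinant. The formula supplies both the limiting potential and the Lipschitz bound which shows that the mean is typical on the logarithmic scale. The argument does not need complex Gaussian entries, so the real ensemble is treated directly, without a universality theorem.

Our results concern the limiting distribution of all eigenvalues. The finer density of the real eigenvalues, and the numerical findings of Ref.~\cite{source} on superdecoherence, supercoherification, and spacing ratios, are not addressed here.

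\appendix

\section{Evaluation of the spectral density of the model}\label{app:A}

\subsection{The mean squared determinant}

For a complex $n\times n$ matrix $A$ and $s>0$, put
\[
Z_s(A)=\E|\det(A+\sqrt s\,\Gamma)|^2,\qquad P_A(t)=\det(A^\dagger A+t)=\sum_{k=0}^np_kt^k .
\]
By the Cauchy--Binet formula, $p_k$ is the sum of the squared moduli of the minors of $A$ of order $n-k$. Expand $\det(A+\sqrt s\,\Gamma)$ into minors of $\sqrt s\,\Gamma$ times complementary minors of $A$. Distinct minors of $\Gamma$ are orthogonal in $L^2$, and a minor of order $k$ has mean square $k!$. Therefore
\begin{equation}\label{exact}
Z_s(A)=\sum_{k=0}^nk!\,p_ks^k=\int_0^\infty e^{-t}P_A(st)\,dt .
\end{equation}
Formulas of this kind are well known \cite{Edelman,FK}. The integral is comparable to the maximum of its integrand:
\begin{equation}\label{laplace}
\max_{t\ge0}e^{-t}P_A(st)\le Z_s(A)\le(2n+2)\max_{t\ge0}e^{-t}P_A(st).
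\end{equation}
For the lower bound, integrate from the maximizer to infinity and use that $P_A$ increases. For the upper bound, note that the logarithmic derivative of the integrand is at most $-1+n/t\le-1/2$ when $t\ge2n$.

\begin{lemma}\label{lem:lip}
The function $A\mapsto\ln Z_s(A)$ is $2/\sqrt s$-Lipschitz in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
For $t>0$, the gradient of $\ln P_A(t)$ with respect to $A$ is $2A(A^\dagger A+t)^{-1}$. Its squared norm is at most $4\Tr(A^\dagger A+t)^{-1}=4P_A'(t)/P_A(t)$. Thus $\|\nabla P_A\|_2\le2\sqrt{P_AP_A'}$. The Cauchy--Schwarz inequality in Eq.~\eqref{exact} and an integration by parts give
\[
\|\nabla Z_s\|_2^2\le4Z_s\int_0^\infty e^{-t}P_A'(st)\,dt=\frac4s\,Z_s\,[Z_s-P_A(0)]\le\frac4s\,Z_s^2 .\qedhere
\]
\end{proof}

\subsection{The typical determinant}

The next proof follows a conditional expectation as Gaussian noise is revealed, which is a classical device (see, e.g., Ref.~\cite{Lehec}). Its last step is the fractional-moment bound familiar from localization theory \cite{AM}.

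\begin{lemma}\label{lem:typ}
There is an absolute constant $c$ such that, for every complex $A$ and every $s>0$,
\[
\big\|\ln|\det(A+\sqrt s\,\Gamma)|^2-\ln Z_s(A)\big\|_{L^2}\le c\ln n .
\]
\end{lemma}

\begin{proof}
The left side is unchanged when $A$ and $\sqrt s$ are multiplied by the same positive number. So we may take $s=2^J-1$, where $J$ is the least integer for which $s\ge n^{17}$. With independent copies $\Gamma_1,\dots,\Gamma_J$ of $\Gamma$, set
\[
A_J=A,\qquad A_{k-1}=A_k+2^{(k-1)/2}\,\Gamma_k,\qquad T_k=Z_{2^k}(A_k).
\]
The variances add up to $s$, so we may write $A_0=A+\sqrt s\,\Gamma$.

Condition on $A_k$ and let $F=\ln(T_{k-1}/T_k)$. Since $2^{k-1}+2^{k-1}=2^k$, we have $\E e^F=1$. By Lemma~\ref{lem:lip}, $F$ is a $2$-Lipschitz function of $\Gamma_k$. Equation~\eqref{conc} and Jensen's inequality give $-2\le\E F\le0$ and $\operatorname{Var}F\le4$, so $\E F^2\le8$. Summing over $k$,
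\[
\|\ln T_0-\ln T_J\|_{L^2}\le3J=O(\ln n).
\]

It remains to identify the two ends. The sum in Eq.~\eqref{exact} and the bound $k!\le n^k$ give
\[
1\le\frac{T_J}{Z_s(A)}\le\Big(1+\frac1s\Big)^n\le e,
\qquad
1\le\frac{T_0}{|\det A_0|^2}\le\frac{P_{A_0}(n)}{P_{A_0}(0)}\le\big(1+n\|A_0^{-1}\|^2\big)^n .
\]
By Cramer's rule, $(A_0^{-1})_{ji}$ is either zero or equal to $s^{-1/2}(\Gamma_{ij}-\zeta)^{-1}$, where $\zeta$ depends only on the other entries of $\Gamma$. Hence $\E\|A_0^{-1}\|^{1/2}\le2n^2s^{-1/4}$ by Eq.~\eqref{frac}. Using $\ln(1+u)\le8u^{1/8}$, we obtain
\[
\E\ln^2\frac{T_0}{|\det A_0|^2}\le64\,n^{9/4}\,\E\|A_0^{-1}\|^{1/2}\le128\,(n^{17}/s)^{1/4}\le128 .\qedhere
\]
\end{proof}

\subsection{The limiting potential}

We now prove Theorem~\ref{thm:main}. Define
\begin{equation}\label{U}
U_\mu(z)=\sup_{t>0}\Big[\int\ln\frac{|z-b|^2+t}{1+b^2}\,d\mu(b)-t\Big].
\end{equation}
The denominator only serves to make the integral finite for every $\mu$. Related expressions for Fuglede--Kadison determinants appear in Refs.~\cite{Zhong,Kargin}.

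The bracket decreases for $t\ge1$, and its $t$-derivative is at least $-1$ everywhere. Restricting $t$ to $[\varepsilon,1]$ therefore changes the supremum by at most $\varepsilon$. For such $t$ and bounded $z$, the integrand is bounded and has bounded derivatives in $z$, $t$, and $b$. It follows that $U_\mu$ is continuous, and that $U_{\mu_n}\to U_\mu$ locally uniformly whenever $\mu_n\to\mu$ weakly.

Let $\mu_n=\nu_{B_n}$. By Eq.~\eqref{laplace}, $n^{-1}\ln Z_{1/n}(z-B_n)$ equals $U_{\mu_n}(z)$ up to a term independent of $z$ and an error of at most $n^{-1}\ln(2n+2)$. Apply Lemma~\ref{lem:typ} conditionally on $B_n$ and insert the result into Eq.~\eqref{poisson}. Since $\int\Delta f\,d^2z=0$, Minkowski's inequality gives
\begin{equation}\label{rate}
\Big\|\int f\,d\nu_{X_n}-\frac1{4\pi}\int U_{\mu_n}\Delta f\,d^2z\Big\|_{L^2}\le\frac{c\ln n}n\int|\Delta f|\,d^2z .
\end{equation}
The right side is square summable, so the difference tends to zero almost surely. Hence $\nu=\Delta U_\mu/4\pi$ is a positive measure of mass at most one. Taking a countable dense family of test functions, we see that $\nu_{X_n}\to\nu$ vaguely, almost surely or in probability according to the hypothesis.

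\subsection{Boundary and density}

Write $U=U_\mu$ and $z=x+iy$. The substitution $r^2=y^2+t$ turns Eq.~\eqref{U} into
\[
U(z)=y^2+\sup_{r>|y|}\big[\phi(x,r)-r^2\big],\qquad
\phi(x,r)=\int\ln\frac{(x-b)^2+r^2}{1+b^2}\,d\mu(b).
\]
The bracket has $r$-derivative $2r[I(x,r)-1]$. It therefore increases for $r<v(x)$ and decreases for $r>v(x)$, so that
\begin{equation}\label{cases}
U(z)=\begin{cases}
\phi(x,y), & |y|>v(x),\\
y^2+h(x), & |y|<v(x),
\end{cases}
\qquad h(x)=\phi(x,v(x))-v(x)^2 .
\end{equation}
For $r>0$ the sets $\{v>r\}=\{I(\cdot,r)>1\}$ and $\{v<r\}=\{I(\cdot,r)<1\}$ are open. Thus $v$ is continuous, and both regions in Eq.~\eqref{cases} are open. Where $v$ is positive it is smooth, because $\partial_rI<0$.

The outer region avoids the real axis, so $U$ is harmonic there. In the inner region, stationarity in $r$ gives $h'(x)=2\re G(q)$. By Eq.~\eqref{boundary} the function $\psi(x)=q+G(q)$ is real, and hence
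\[
\frac{\Delta U}{4\pi}=\frac{2+h''(x)}{4\pi}=\frac{\psi'(x)}{2\pi}.
\]
This is the form found by Ho and Zhong \cite{HZ}. Put $a=1+G'(q)$. From $I(x,v(x))=1$ we get $\re a=2v(x)^2\int|q-b|^{-4}d\mu(b)>0$. Since $\psi'=aq'$ is real and $\re q'=1$, we have $\psi'=1/\re(1/a)=|a|^2/\re a$. This is Eq.~\eqref{density}.

It remains to check that no mass sits on the curves $|y|=v(x)$ or escapes to infinity. For $w\in\mathbb C$ and $t_\pm>0$, the average of the two numbers $|z\pm w-b|^2+t_\pm$ is $|z-b|^2+t$, with $t=|w|^2+(t_++t_-)/2$. Concavity of the logarithm in Eq.~\eqref{U} therefore gives
\[
U(z+w)+U(z-w)-2U(z)\le2|w|^2 .
\]
Thus $\Delta U\le4$ in the sense of distributions, and $\nu$ gives no mass to the curves, which have zero area.

Finally, $\Delta\phi=4\pi\mu$, so $4\pi(\nu-\mu)=\Delta(U-\phi)$. The difference $U-\phi$ vanishes for $|y|>1$. It lies between $0$ and $\ln(1+y^{-2})$, because only $t\le1$ matters in Eq.~\eqref{U}. For a test function with $f(0)=1$ this yields
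\[
\int f(\varepsilon z)\,d(\nu-\mu)=\frac{\varepsilon^2}{4\pi}\int(U-\phi)\,(\Delta f)(\varepsilon z)\,d^2z=O(\varepsilon).
\]
Letting $\varepsilon\to0$ shows that $\nu$ has mass one. The vague convergence is therefore weak convergence, and Theorem~\ref{thm:main} is proved.

\section{From the model to the generators}\label{app:B}

\subsection{A comparison lemma}

We use Lindeberg's replacement method (see Ref.~\cite{Chatterjee}). A comparison of regularized determinants with Gaussian second moments appears also in Ref.~\cite{CFG}. For an $n\times n$ matrix write $|\xi|_3=[n^{-1}\Tr(\xi^\dagger\xi)^{3/2}]^{1/3}$, so that $|\xi|_3\le\|\xi\|$.

\begin{lemma}\label{lem:comp}
Let $X=\sum_k\xi_k$ and $X'=\sum_k\xi_k'$ be finite sums of independent centered real $n\times n$ matrices, where the entries of $\xi_k$ and of $\xi'_k$ have the same covariances. Suppose that, as $n\to\infty$:
\begin{enumerate}
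\item[(i)] $\E\|X'-X_n\|\le cn^{-1/2}$ for a model $X_n$ that satisfies the hypothesis of Theorem~\ref{thm:main} in probability;
\item[(ii)] $\sum_k\E\big(|\xi_k|_3^3+|\xi_k'|_3^3\big)\le cn^{-1/2}$;
\item[(iii)] $\E\|(z-X)^{-1}\|^{1/2}\le n^c$ for all $z\in\mathbb C$.
\end{enumerate}
Then $\nu_X$ converges weakly, in probability, to the law \eqref{density}.
\end{lemma}

\begin{proof}
Let $u_\eta(X)=n^{-1}\ln P_{z-X}(\eta^2)$. This function increases with $\eta$ and is convex in $\ln\eta$. All estimates below are uniform in $z$.

\emph{Step 1: the model.} Equation~\eqref{laplace}, with $s=\eta/n$ and $t=n\eta$, gives $P_{z-X_n}(\eta^2)\le e^{n\eta}Z_{\eta/n}(z-X_n)$. The average of the right side over $\Gamma$ is $e^{n\eta}Z_{(1+\eta)/n}(z-B_n)$, which is at most $e^{2n\eta}Z_{1/n}(z-B_n)$ by Eq.~\eqref{exact}. Jensen's inequality and Lemma~\ref{lem:typ} now give, for every $\eta>0$,
\begin{equation}\label{reg}
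\E[u_\eta(X_n)-u_0(X_n)]\le2\eta+cn^{-1}\ln n .
\end{equation}

\emph{Step 2: replacement.} From now on $\eta=n^{-1/8}$. Write
\[
\widehat A=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad
u_\eta(X)=n^{-1}\ln\big|\det\big(\widehat{z-X}-i\eta\big)\big| .
\]
The $j$th derivative of $u_\eta$ in a direction $\xi$ is $-(j-1)!\,n^{-1}\re\Tr[(\widehat{z-X}-i\eta)^{-1}\widehat\xi\,]^j$. By H\"older's inequality its modulus is at most $4(|\xi|_3/\eta)^j$ for $j=1,2,3$. The same bounds, with a different constant, hold for each of
\[
F=u_{2\eta}-u_\eta,\qquad F=\exp\Big(\frac i{4\pi}\int u_\eta\,\Delta f\,d^2z\Big),
\]
where $f$ is a fixed test function. Replace the $\xi_k$ by the $\xi_k'$ one at a time, taking the two families independent. At each step expand $F$ to second order around the sum with the $k$th term omitted. The terms of order at most two have equal expectations, and (ii) bounds the remainders. Passing from $X'$ to $X_n$ by (i), we obtain
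\begin{equation}\label{lind}
|\E F(X)-\E F(X_n)|\le c\eta^{-3}n^{-1/2}=c\eta .
\end{equation}

\emph{Step 3: removal of the regularization.} Equations~\eqref{reg} and \eqref{lind} give $\E[u_{2\eta}(X)-u_\eta(X)]\le c\eta$. Let $\delta=2^{-J}\eta$. Convexity in $\ln\eta$ and the bound $\ln(1+u)\le4u^{1/4}$ give
\[
u_\eta-u_\delta\le J\,(u_{2\eta}-u_\eta),\qquad
u_\delta-u_0\le4\,\delta^{1/2}\|(z-X)^{-1}\|^{1/2}.
\]
Take for $J$ a large multiple of $\ln n$. By (iii), $\E[u_\eta(X)-u_0(X)]\le c\eta\ln n\to0$.

We may therefore replace $u_\eta$ by $u_0$ in the second choice of $F$, for both $X$ and $X_n$. By Eqs.~\eqref{poisson} and \eqref{lind} and Theorem~\ref{thm:main}, $\E\exp(i\int f\,d\nu_X)\to\exp(i\int f\rho\,d^2z)$. This holds for all real multiples of $f$, so $\int f\,d\nu_X\to\int f\rho\,d^2z$ in probability. Since $\rho$ has mass one, the lemma follows.
\end{proof}

In both applications we verify (iii) by differentiating the log-determinant, an idea used for matrix polynomials by Han \cite{Han}. We write $R=(z-X)^{-1}$.

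\subsection{Lindblad operators}

We prove Theorem~\ref{thm:L}. Let $n=N^2-1$, let $y_1,\dots,y_d$ be the columns of $Y$, and put
\[
X=\frac{\Lambda(W-d\,\id)}{\sqrt{dn}}=\sum_{k=1}^d\xi_k,\qquad
\xi_k=\frac{\Lambda(y_ky_k^\dagger-\id)}{\sqrt{dn}} .
\]
Since $\Lambda(\id)=-N$, the restriction of $N(\cL+1)$ to traceless matrices equals $\theta\sqrt{n/d}\,X+N(1-\theta)$, where $\theta=dN^2/\Tr W$. Both the mean and the variance of $\Tr W$ are $d^2$, so $\theta=1+O(N^{-2})$ in probability. It is thus enough to apply Lemma~\ref{lem:comp} to $X$.

For Hermitian $A$ one has $\operatorname{Var}(y_k^\dagger Ay_k)=\Tr A^2$. Hence $y_ky_k^\dagger-\id$ has the covariance of a GUE matrix of order $d$. We take $\xi_k'=\Lambda(H_k)/\sqrt{dn}$ with independent GUE matrices $H_k$. Then $X'=\Lambda(H)/\sqrt n$, where $H=d^{-1/2}\sum_kH_k$ is again a GUE matrix.

\emph{Condition (i).} For $d=N^2$, the matrix $X'$ is the model of Section~\ref{sec:model}. For $d=N^2-1$, complete $H$ to a GUE matrix of order $N^2$. By Eq.~\eqref{comm}, this changes $X'$ by at most $2\|H_0\|/\sqrt n$ in norm. Here $\sqrt{2N}H_0$ is the traceless part of a GUE matrix of order $N$, so $\E\|H_0\|^3=O(1)$.

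\emph{Condition (ii).} The matrix $K=y_ky_k^\dagger$ defines the map $\Phi(\varrho)=L\varrho L^\dagger$, where $L=\sum_\alpha(y_k)_\alpha\tau_\alpha$ is a complex Ginibre matrix of order $N$ or its traceless part. Thus $\|\xi_k\|\le(2\|L\|^2+N)/\sqrt{dn}$, and $\E\|\xi_k\|^3=O(N^{-3})$. The same bound holds for $\xi'_k$, because it has the law of $X'/\sqrt d$ and $\E\|X'\|^3=O(1)$ by the description of $X'$ just given. The sum over $k$ is $O(1/N)=O(n^{-1/2})$.

\emph{Condition (iii).} Every real symmetric $n\times n$ matrix $S$ equals $\Lambda(K)$ for some $K$ with vanishing zeroth row and column and $\|K\|_2\le\|S\|_2$. To see this, take for $\widetilde\Phi$ the matrix $S$ padded with zeros. Then $\Phi^\ddag(\id)=0$, so the corresponding $K$ has $\Lambda(K)=S$. This $K$ is Hermitian and symmetric, hence real, and by Eq.~\eqref{comm} its zeroth row and column may be deleted. The case $S=\id$ shows that $\det(z-X)$ is a nonzero polynomial in $W$, so $R$ exists almost surely.

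Now let $S=e_\alpha e_\beta^T+e_\beta e_\alpha^T$, where $\alpha=\beta$ is allowed. Choose a Hermitian $Q$ of order $d$ with $\Lambda(Q)=\sqrt{dn}\,S$ and $\|Q\|_2\le2N^2$. Write $W=W_\perp+gQ$, with $W_\perp$ orthogonal to $Q$. Given $W_\perp$, the variable $g$ has density proportional to $e^{-g\Tr Q}$ on an interval of length $\ell\ge\lambda_{\min}(W)/\|Q\|$, possibly infinite. Such a density is bounded by
\[
\kappa=|\Tr Q|+1/\ell\le2N^2\big[N+1/\lambda_{\min}(W)\big].
\]
Shifting $W$ by $t\id$ in its density gives $\Pr(\lambda_{\min}(W)>t)=e^{-td}$. Hence $\E\sqrt\kappa=O(N^2)$.

Increasing $g$ by $u$ multiplies $\det(z-X)$ by $\det(1-uRS)$. As a polynomial in $g$, the determinant therefore has at most two zeros $\zeta$, which depend only on $W_\perp$, and the nonzero eigenvalues of $RS$ are the numbers $1/(\zeta-g)$. Let $r$ be the largest spectral radius of $RS$ over all $\alpha,\beta$. Equation~\eqref{frac} gives $\E\sqrt r=O(n^2N^2)$. Moreover,
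\[
|R_{\alpha\beta}+R_{\beta\alpha}|=|\Tr RS|\le2r,\qquad
|R_{\alpha\beta}^2+R_{\beta\alpha}^2+2R_{\alpha\alpha}R_{\beta\beta}|=|\Tr(RS)^2|\le2r^2 .
\]
These inequalities give in turn $|R_{\alpha\alpha}|\le r$, $|R_{\alpha\beta}-R_{\beta\alpha}|^2\le12r^2$, and $|R_{\alpha\beta}|\le3r$. So $\|R\|\le3nr$, which proves (iii) and Theorem~\ref{thm:L}.

\subsection{Kolmogorov operators}

We prove Theorem~\ref{thm:K}. The operator $\cK=\sum_{i,j}M_{ij}(e_i-e_j)e_j^T$ takes values in the space $V$ of vectors with zero sum. Let $n=N-1$, let $\Pi$ be the orthogonal projection onto $V$, and put $g_{ij}=(M_{ij}-m)/\sigma$. It suffices to treat
\[
X=\frac{(\cK+Nm)|_V}{\sigma\sqrt n}=\frac1{\sqrt n}\sum_{i,j}g_{ij}(e_i-e_j)e_j^T\Big|_V=\Pi\Big(\frac g{\sqrt n}-D\Big)\Big|_V,
\]
where $D$ is diagonal with $D_{jj}=n^{-1/2}\sum_ig_{ij}$. Define $X'$ by making the $g_{ij}$ standard Gaussian. Then $\Pi g|_V$ is a matrix $\Gamma$ independent of $D$, and the $D_{jj}$ are independent centered Gaussians of variance $N/n$. Interlacing gives (i) with $X_n=X'$ and $\mu=\mu_{\cK}$. Each of the $N^2$ summands has rank one and norm at most $\sqrt{2/n}\,|g_{ij}|$, which gives (ii).

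Every real operator on $V$ equals $X$ for some real matrix $g$. Hence $\det(z-X)$ is a nonzero polynomial in $g$, and it is affine in each $g_{ij}$. Its logarithmic derivative $-n^{-1/2}e_j^TR(e_i-e_j)$ is therefore either zero or $1/(g_{ij}-\zeta)$, with $\zeta$ independent of $g_{ij}$. By Eq.~\eqref{frac}, $\E|e_j^TR(e_i-e_j)|^{1/2}\le cn^{1/4}$. A vector $w$ with zero sum equals $\sum_iw_i(e_i-e_j)$ for every $j$, so $\|R\|\le\sum_{i,j}|e_j^TR(e_i-e_j)|$. This proves (iii) and Theorem~\ref{thm:K}.

\section{Explicit formulas}\label{app:C}

With $G$ and $G'$ evaluated at $q$, the density is given in Ref.~\cite{source} as
\[
\pi\rho=1+\frac{(G+qG')(1+\overline{G'})-(\overline G+\bar q\,\overline{G'})(1+G')}{(q-\bar q)(2+G'+\overline{G'})}
+\frac{(qG-\bar q\,\overline G)(G'-\overline{G'})}{(q-\bar q)^2(2+G'+\overline{G'})}.
\]
Substitute $G'=a-1$ and $G=\psi-q$, with $\psi$ real. Then $G+qG'=\psi-2q+qa$ and $qG-\bar q\,\overline G=(q-\bar q)(\psi-q-\bar q)$. The two fractions add up to $(|a|^2-a-\bar a)/(a+\bar a)$. Hence $\pi\rho=|a|^2/(a+\bar a)$, in agreement with Eq.~\eqref{density}.

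To verify Eq.~\eqref{GL}, let $c_k=\binom{2k}k/(k+1)$. The semicircle law on $[-1,1]$ has even moments $4^{-k}c_k$. By Vandermonde's identity, the even moments of $\mu_{\cL}$ are
\[
4^{-k}\sum_{j=0}^k\binom{2k}{2j}c_jc_{k-j}=4^{-k}c_kc_{k+1}.
\]
With $b_j=16^{-j}\binom{2j}j^2$, the series $\mathsf K(u)=\frac\pi2\sum_{j\ge0}b_ju^j$ and $\mathsf E(u)=\frac\pi2\sum_{j\ge0}b_ju^j/(1-2j)$ give
\[
(1+u)\,\mathsf E(u)-(1-u)\,\mathsf K(u)=-\frac{3\pi}4\sum_{j\ge1}\frac{b_{j-1}u^j}{j(2j-3)} .
\]
Put $u=4/z^2$. The term $j=1$ cancels $2z$ in Eq.~\eqref{GL}, and the term $j=k+2$ contributes $4^{-k}c_kc_{k+1}z^{-2k-1}$. This proves Eq.~\eqref{GL} for $|z|>2$, and by analytic continuation for all $z\notin[-2,2]$.

For the normal law, integration by parts gives $G'=1-zG$, and $G(\pm i0)=\mp i\sqrt{\pi/2}$. Solving this equation in each half-plane gives Eq.~\eqref{GK}.

\end{document}
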